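# The Round Complexity of Parallel Riccati Methods under Input Constraints and Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract** An unconstrained linear-quadratic problem whose horizon is split over $p$ processing units can be solved with one round of communication. This paper determines, up to lower-order factors, how many rounds are needed when the problem has input constraints or multiplicative noise. Local computation is unrestricted, and only the size of the messages is limited.

With nonnegative inputs, $p^{1/2-\delta}$ rounds are necessary for every $\delta>0$. This holds for time-varying problems with one input, polylogarithmically many states, polynomial horizon, polynomial message size and inverse-polynomial accuracy. An interior-point method attains the exponent $1/2$.

With multiplicative noise and no constraints, a new algorithm solves the Riccati recursion to accuracy $\varepsilon$ in $O(\log\kappa+\log\log(1/\varepsilon))$ rounds. Here $\kappa$ bounds the data, the solution, the inverse pivots and the closed-loop mean-square gain. The weights may be indefinite, the arithmetic depth is polylogarithmic, and the work is linear in the horizon. With messages of size polylogarithmic in $\kappa$, $\Omega(\log\kappa/\log\log\kappa)$ rounds are necessary. Both lower bounds are unconditional.

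**Keywords** Model Predictive Control, Parallel Computation, Riccati recursion, Multiplicative noise, Lower bounds

## 1 Introduction

Parallel solvers for Model Predictive Control (MPC) divide the prediction horizon into batches and assign one batch to each processing unit. For a deterministic problem without inequality constraints, every batch condenses to a single stage. The units exchange $O(n_x^2)$ numbers each, once, and then finish independently. Nielsen and Axehill [1] use this to compute the Riccati factorization in time logarithmic in the horizon. Related algorithms are given in [2], [3].

This settles the cost of one Newton step. A constrained problem needs a sequence of such steps, and the reduction does not apply when the system matrices are random. In both cases it is natural to ask how many exchanges the whole problem requires.

For constrained problems, the parallel factorization is used inside an outer iteration, see, e.g., [4]. In [5] linear and convex programs of small treewidth are solved with nearly linear work, but the number of interior-point iterations still grows as a square root. Iteration lower bounds such as [6] concern particular algorithms. The oracle bounds in [7], [8] cover all parallel algorithms, but they use one function of many variables rather than a chain of functions of few variables. In [9] and [10] the communication cost of distributed linear programming is studied without a time structure.

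For multiplicative noise, the Riccati map can have degree greater than one, and then its exact evaluation cannot be parallelized [11]. In [12] stages are merged by doubling, with matrices whose size is exponential in the number of merged stages. In [13] a scenario tree is contracted in parallel, but the tree is exponentially large when noise enters at every stage. In [14] and [15] Newton's method is applied to a whole nonlinear recursion at once. The logarithmic iteration bound in [15] needs sufficient contraction, and its general bound has a prefactor that can be exponential in the horizon.

The main contribution of this paper is a nearly tight answer in both cases. Under the assumptions of Section 2, the numbers of rounds are as follows.

| Problem | Sufficient | Necessary |
|---|---|---|
| No constraints, no noise | 1, by [1] | 1 |
| Nonnegative inputs | $\sqrt{pn_x}$ times a logarithm (standard, Proposition 1) | $p^{1/2-\delta}$, with $n_x=(\log p)^{O(1/\delta)}$ (Theorem 1) |
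| Multiplicative noise | $O(\log\kappa+\log\log\frac1\varepsilon)$ (Theorem 2) | $\Omega(\log\kappa/\log\log\kappa)$ (Theorem 3) |

Thus no splitting, consensus or active-set scheme with limited messages improves on the interior-point exponent in the worst case. The stochastic Riccati recursion, in contrast, can be solved in polylogarithmic parallel time when $\kappa$ and $1/\varepsilon$ are polynomially bounded.

Several ideas are borrowed. Both lower bounds reduce from pointer chasing [16]. Using polynomial codes and consistent marginals to make a linear program simulate a computation robustly goes back to no-signaling proofs, as applied in [17]. The new point in Theorem 1 is a simulation of $T$ steps that needs only about $T^2$ batches and a very small state. The view of Riccati maps as contractions is classical [18], and holomorphic self-maps are used for a related matrix equation in [19]. Homotopies for stationary stochastic Riccati equations appear in [20].

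In this paper, $\|\cdot\|$ is the Euclidean or spectral norm, and the norm of a sequence of matrices is the largest norm of a term. Logarithms are to base 2, and $0<\varepsilon\le1/4$.

Section 2 states the two problems and the model of computation, and Section 3 collects two standard tools. Input constraints are treated in Section 4 and multiplicative noise in Section 5. Section 6 concludes the paper.

## 2 Problem Formulation

The first problem is the constrained problem of [1]:

$$
\begin{aligned}
\text{minimize}\quad&\sum_{t=0}^{N-1}\begin{bmatrix}x_t\\u_t\end{bmatrix}^TQ_t\begin{bmatrix}x_t\\u_t\end{bmatrix}+x_N^TQ_Nx_N\\
\text{subject to}\quad&x_0=\bar x,\qquad x_{t+1}=A_tx_t+B_tu_t,\qquad u_t\ge0 .
\end{aligned}\tag{1}
$$

Here $x_t\in\mathbb R^{n_x}$, $u_t\in\mathbb R^{n_u}$, all $Q_t\succeq0$, and their input blocks are positive definite. The task is to return the first input $u_0$ of some feasible trajectory whose cost is within $\varepsilon$ of the optimum.

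**Assumption 1.** For a known $R\ge2$, the norms of $\bar x$, of all $B_t$ and $Q_t$, of all products $A_t\cdots A_s$, and of the optimal inputs are at most $R$.

In the second problem there are no inequality constraints. The pairs $(A_t,B_t)$ are random, independent over time, and have finite second moments. The weights $Q_t$ are symmetric but may be indefinite. Define

$$
\Pi_t(P)=\mathbb E\,[A_t\;\,B_t]^TP\,[A_t\;\,B_t],\qquad
M_t(P)=Q_t+\Pi_t(P)=\begin{bmatrix}F&H\\H^T&G\end{bmatrix},
$$

and $\mathcal R_t(P)=F-HG^{-1}H^T$. The stochastic Riccati recursion is

$$
P_N=Q_N,\qquad P_t=\mathcal R_t(P_{t+1}).\tag{2}
$$

Put $S=\begin{bmatrix}I\\-G^{-1}H^T\end{bmatrix}$, so that $M_t(P)S=\begin{bmatrix}\mathcal R_t(P)\\0\end{bmatrix}$. Let $G_t$ and $S_t$ be the values of $G$ and $S$ at $P_{t+1}$. The closed-loop mean-square Gramians are

$$
W_N=I,\qquad W_t=I+S_t^T\Pi_t(W_{t+1})S_t .
$$

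**Assumption 2.** For a known $\kappa\ge4$, the norms of all $Q_t$, $\Pi_t(I)$, $P_t$, $G_t^{-1}$ and $W_t$ are at most $\kappa$.

**Remark 1.** If all $Q_t\succeq I$, then $G_t\succeq I$ and $W_t\preceq P_t$, so the last two bounds are automatic. Indefinite weights cover the recursions of zero-sum games. Markov jump systems are also covered. Use one block of states and inputs per mode, and let block $i$ feed block $j$ with an independent random sign times the square root of the transition probability.

The model of computation follows the batch structure of [1]. The horizon is split into $p$ consecutive batches of equal length, and unit $i$ holds the data of batch $i$. In a **round**, a coordinator sends arbitrary information to the units, and every unit replies with $b$ bits. After the last round the coordinator sends a final message, and the units output their parts of the solution. All parties have unlimited computing power and may share random bits.

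**Remark 2.** The coordinator can simulate any communication network between the units. A complete pass up and down the reduction tree of [1] counts as one round.

## 3 Standard Tools

The upper bound for (1) is a routine application of interior-point theory. It is included to show that the exponent in Theorem 1 is sharp.

**Proposition 1.** *Under Assumption 1, problem (1) can be solved in $O(\sqrt{pn_x}\,\ell)$ rounds with $b=O(n_x^2\ell)$, where $\ell=\log(Nn_xR/\varepsilon)$.*

*Proof.* See Appendix A.1. ∎

The lower bounds use the following form of pointer chasing. Let $\Omega$ be a finite set of *labels*, fix $a_0\in\Omega$, and let $\chi:\Omega\to\{0,1\}$ take both values equally often. Let $\pi_1,\dots,\pi_T:\Omega\to\Omega$ be independent uniformly random functions, and put $a_t=\pi_t(a_{t-1})$.

**Lemma 1.** *Suppose that the data of each unit depend on at most one $\pi_t$, that those of the first unit depend on none, and that*

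$$
|\Omega|\ge49\,T^3\,(pb+\log|\Omega|).\tag{3}
$$

*After fewer than $T$ rounds, the first unit outputs $\chi(a_T)$ with probability less than $2/3$.*

*Proof.* See Appendix A.2. ∎

## 4 Input Constraints

It is easy to write linear constraints that force $a_t=\pi_t(a_{t-1})$ at exactly feasible points. In the direct encoding, however, errors grow at every step, and exponentially high accuracy is required. This section gives an encoding in which the final error is at most a constant times the total residual.

### 4.1 Splitting the pointer chain into subproblems

Let $q$ and $k$ be powers of two such that $D=q/(8k)\ge2$. Let $h\ge1$, and put

$$
\alpha=\frac kq=\frac1{8D},\qquad T=D^h .
$$

The labels are the polynomials of degree less than $k$ over the field $\mathbb F$ with $q$ elements. Hence $|\Omega|=q^k$, and two distinct labels agree on less than a fraction $\alpha$ of $\mathbb F$.

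The *sketch* of a nonnegative measure $\mu$ on pairs $(w,y)\in\Omega^2$ is the vector

$$
\operatorname{sk}(\mu)=\Big(\mu\{w(s)=\sigma,\ w(s')=\sigma',\ y(s)=\tau\}\Big)_{s,s',\sigma,\sigma',\tau\in\mathbb F}.
$$

It is linear in $\mu$ and has only $q^5$ entries.

Partition $\mathbb F$ into sets $I_1,\dots,I_D$ of size $8k$. Build a tree of height $h$ whose root is assigned the interval $\{1,\dots,T\}$. An inner node $v$ divides its interval into $D$ equal consecutive parts and has $q^2$ children $v(i,\sigma)$, where $i,\sigma\in\mathbb F$. The child $v(i,\sigma)$ is assigned part $j$ if $i\in I_j$. There are $q^{2h}$ leaves, and each is assigned a single index.

The unknowns are the atoms of the following nonnegative measures.

- A leaf $v$ with index $t$ has a measure $\mu_v$ on $\{(w,\pi_t(w)):w\in\Omega\}$.
- An inner node $v$ has measures $\nu_1,\dots,\nu_D$ on triples $(w,y,z)\in\Omega^3$, with $\nu_1$ supported on $\{y=w\}$. Its measure $\mu_v$ is defined as the $(w,z)$-marginal of $\nu_D$.
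- There is one further measure $\lambda$ on pairs $(a_0,y)$, $y\in\Omega$.

In $\nu_j$, the label $w$ stands for the start of the node's interval, and $y$ and $z$ stand for the start and the end of part $j$. Write $\nu_j^{wy}$ and $\nu_j^{wz}$ for the marginals. Write $\nu_j^{i,\sigma}$ for the $(y,z)$-marginal of the restriction of $\nu_j$ to $\{w(i)=\sigma\}$.

The equations of an inner node $v$ are

$$
\operatorname{sk}(\nu_j^{wy})=\operatorname{sk}(\nu_{j-1}^{wz}),\qquad 2\le j\le D,\tag{4}
$$

$$
\operatorname{sk}(\mu_{v(i,\sigma)})=\operatorname{sk}(\nu_j^{i,\sigma}),\qquad 1\le j\le D,\ i\in I_j,\ \sigma\in\mathbb F.\tag{5}
$$

With one more unknown $u_0\ge0$, the system is closed by

$$
\operatorname{sk}(\mu_{\rm root})=\operatorname{sk}(\lambda),\qquad \lambda(\Omega^2)=1,\qquad u_0=\lambda\{\chi(y)=1\}.\tag{6}
$$

The system (4)–(6) has a solution with all unknowns in $\{0,1\}$. Put a unit mass on $(a_0,a_T)$ in $\lambda$ and on the true triple in each $\nu_j$ of the root. For each $i$, exactly one child $v(i,\sigma)$ then receives a unit mass on a true pair, and the other children receive zero. Continue recursively.

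The children are indexed by $w(i)$ in order to separate wrong mass from correct mass. Mass with a wrong start label enters the same child as the correct mass for fewer than $k$ of the $q$ values of $i$, whatever its later labels are.

### 4.2 Bounding the error in a subproblem

For labels $a,a'$, and with $s,s'$ independent and uniform in $\mathbb F$, define

$$
\begin{aligned}
e_a(\mu)&=\mathbb E\,\mu\{w(s)\ne a(s)\},\\
g_{a,a'}(\mu)&=\mathbb E\,\mu\{w(s)=a(s),\ w(s')=a(s'),\ y(s)\ne a'(s)\}.
\end{aligned}
$$

The first quantity measures mass that enters with a wrong label. The second measures mass that enters correctly and leaves incorrectly. Both are linear functions of $\operatorname{sk}(\mu)$ with coefficients in $[0,1]$. Since $\alpha\le1/2$,

$$
\mu\{w\ne a\}\le2e_a(\mu).\tag{7}
$$

Now give the unknowns arbitrary nonnegative values. The *residual* of an equation is the $\ell_1$-norm of the difference of its two sides. Let $r_v$ be the sum of the residuals of $v$ and its descendants.

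**Lemma 2.** *Let $v$ be a node, let $a\in\Omega$, and let $a'$ be the image of $a$ under the composition of the functions in the interval of $v$. Then*

$$
g_{a,a'}(\mu_v)\le\alpha\,e_a(\mu_v)+3r_v .
$$

*Proof.* The proof is by induction on the height. At a leaf only atoms with $w\ne a$ contribute to $g_{a,a'}$. By (7),

$$
g_{a,a'}(\mu_v)\le\alpha^2\mu_v\{w\ne a\}\le\alpha e_a(\mu_v).
$$

Let $v$ be an inner node, and let $a=a^0,a^1,\dots,a^D=a'$ be the images of $a$ at the ends of the parts. Define

$$
\gamma_j^-=g_{a,a^{j-1}}(\nu_j^{wy}),\qquad \gamma_j^+=g_{a,a^j}(\nu_j^{wz}),\qquad e_j=e_a(\nu_j^{wz}),
$$

$$
c_{j,i}=\mathbb E\,\nu_j\{w(i)=a(i),\ w(s)\ne a(s)\}.
$$

Let $\rho_j$ be the residual of (4), and put $\rho=\sum_j\rho_j$. Then $\gamma_1^-=0$ and $\gamma_j^-\le\gamma_{j-1}^++\rho_j$.

The quantities $e_j$ and $c_{j,i}$ depend only on the $w$-marginal of $\nu_j$. They can be read from either $\operatorname{sk}(\nu_j^{wy})$ or $\operatorname{sk}(\nu_j^{wz})$, with coefficients in $[0,1]$. Moreover, a label $w\ne a$ agrees with $a$ at fewer than $k$ points. Hence

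$$
e_j\le e_D+\rho,\qquad c_{j,i}\le c_{D,i}+\rho,\qquad \sum_{i\in\mathbb F}c_{D,i}\le k\,e_D.\tag{8}
$$

Fix $j$ and $i\in I_j$, and put $\nu'=\nu_j^{i,a(i)}$. Let $\theta_i$ be the residual of (5) for the child $v(i,a(i))$ plus $r_{v(i,a(i))}$. The induction hypothesis for this child gives

$$
g_{a^{j-1},a^j}(\nu')\le\alpha\,e_{a^{j-1}}(\nu')+3\theta_i .\tag{9}
$$

Atoms with $w=a$ contribute at most $\gamma_j^-$ to $e_{a^{j-1}}(\nu')$. Atoms with $w\ne a$ and $w(i)=a(i)$ have total mass at most $2c_{j,i}$. Therefore

$$
e_{a^{j-1}}(\nu')\le\gamma_j^-+2c_{j,i}.\tag{10}
$$

Call a value of $y$ right if it equals the corresponding value of $a^{j-1}$. Split the event that defines $\gamma_j^+$ into four cases.

1. The value $y(s)$ is wrong. This contributes at most $\gamma_j^-$.
2. The value $y(s)$ is right and $w\ne a$. Since $w$ must agree with $a$ at both $s$ and $s'$, this contributes at most $2\alpha^2e_j$, by (7).
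3. The value $y(s)$ is right, $w=a$, and $y(s')$ is wrong. Then $y\ne a^{j-1}$, so $y(s)$ is right with probability at most $\alpha$. This contributes at most $\alpha\gamma_j^-$.
4. Both $y(s)$ and $y(s')$ are right and $w=a$. This contributes at most $g_{a^{j-1},a^j}(\nu')$.

Together with (9) and (10), this yields

$$
\gamma_j^+\le(1+2\alpha)\gamma_j^-+2\alpha^2e_j+2\alpha c_{j,i}+3\theta_i .
$$

Average over the $8k$ values $i\in I_j$ and iterate over $j$. Since $(1+2\alpha)^D\le\exp(1/4)<2$, (8) gives

$$
\gamma_D^+\le2\Big[\rho+2\alpha^2D(e_D+\rho)+\frac{2\alpha}{8k}(ke_D+q\rho)+\frac3{8k}\sum_i\theta_i\Big]
\le\alpha e_D+3\rho+\sum_i\theta_i .
$$

Finally, $\gamma_D^+=g_{a,a'}(\mu_v)$, $e_D=e_a(\mu_v)$ and $\rho+\sum_i\theta_i\le r_v$. ∎

Let $r$ be the sum of all residuals in (4)–(6). Since $e_{a_0}(\lambda)=0$, Lemma 2 and the first equation in (6) give $g_{a_0,a_T}(\lambda)\le3r$. Hence $\lambda\{y\ne a_T\}\le6r$, and the other two equations in (6) give

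$$
|u_0-\chi(a_T)|\le7r.\tag{11}
$$

### 4.3 Constructing the MPC problem

**Theorem 1.** *Fix $0<\delta<1/2$ and $c\ge1$. For every sufficiently large $p$ there is a family of problems (1) with*

$$
n_u=1,\qquad n_x=(\log p)^{O(1/\delta)},\qquad N=p^{O(c)},
$$

*satisfying Assumption 1 with $R=N$, for which the following holds. Every method with $b\le p^c$ that attains accuracy $\varepsilon=p^{-2}$ with probability at least $2/3$ on each member needs at least $p^{1/2-\delta}$ rounds.*

*In these problems $Q_t$ is diagonal, $A_t$ is diagonal with entries in $\{0,1\}$, and $B_t$ has entries in $\{0,\pm1\}$.*

*Proof.* **Parameters.** Let $q$ be the smallest power of two with $q\ge(\log p)^{1/\delta}$. Let $h$ be the largest integer with $q^{2h}<p$, and let $k$ be the smallest power of two with $q^k\ge p^{c+3}$. For large $p$ one has $q^k\le p^{2c+6}$ and $8k\le\log p\le q^\delta$. Therefore

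$$
\sqrt p\ \ge\ T\ \ge\ q^{h(1-\delta)}\ \ge\ (\sqrt p/q)^{1-\delta}\ \ge\ p^{1/2-\delta}.
$$

The right side of (3) is $O(p^{c+5/2})$, so (3) holds.

**Dynamics.** Introduce one stage for each unknown, with that unknown as its input. The unknown $u_0$ comes first, then the atoms of $\lambda$, and then the nodes in depth-first order, each node before its children.

The state has one block for the equations (6). It also has one block for each height $1,\dots,h$, with one coordinate for each scalar equation of a node at that height. Thus $n_x\le3hq^7=(\log p)^{O(1/\delta)}$.

In the stage of an unknown, $A_t=I$, and $B_t$ contains the coefficients of that unknown in the equations. These coefficients are in $\{0,\pm1\}$. The constant in (6) is placed in $\bar x$.

The equations of an inner node involve only unknowns in its subtree. When the subtree is finished, the node's block therefore holds the differences between the two sides of its equations. An extra stage with $B_t=0$ charges the squared norm of this block through $Q_t$ and resets it to zero through $A_t$. The block for (6) is charged through $Q_N$.

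**Batches.** Only the stages of a leaf depend on the functions $\pi_t$, and they depend on one of them. Cut the sequence of stages just before every leaf. This gives $q^{2h}+1\le p$ pieces of length $O(hDq^{3k})=p^{O(c)}$, and the first piece depends on no $\pi_t$. Pad with stages having $A_t=I$ and $B_t=0$ to obtain $p$ batches of equal length. The hypotheses of Lemma 1 then hold.

**Cost.** Give every input the weight $\varepsilon/N$. The cost is the sum of the squared violations of the scalar equations plus $(\varepsilon/N)\sum_tu_t^2$. The $\{0,1\}$ solution of Section 4.1 costs at most $\varepsilon$. It follows that the optimal inputs are at most $\sqrt N$, so Assumption 1 holds with $R=N$.

An $\varepsilon$-optimal trajectory costs at most $2\varepsilon$. There are at most $5q^{2h+5}\le5pq^5$ scalar equations, so the Cauchy–Schwarz inequality gives

$$
r\le\sqrt{10\,\varepsilon\,p\,q^5}=o(1).
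$$

By (11), rounding $u_0$ to the nearest integer gives $\chi(a_T)$. Lemma 1 shows that at least $T$ rounds are needed. ∎

**Remark 3.** If a method passes through its batches in every round, its running time on these problems is $\Omega(N/p^{1/2+\delta})$. The $p$ units then give a speed-up of roughly $\sqrt p$ at most, compared with one serial pass.

## 5 Parallel Stochastic Riccati Recursion

No exact analogue of [1] exists for (2). Consider $x_{t+1}=(1\pm1)x_t+u_t$, with a fair random sign and unit weights. Then $\mathcal R_t(P)=1+P+P/(1+P)$, and its $N$-fold composition has degree $2^N$. An arithmetic circuit for this function has depth at least $N$, as in [11]. This section shows that the obstruction disappears when an error $\varepsilon$ is allowed.

### 5.1 The recursion as a self-map of a ball

From now on, matrix arguments are complex symmetric. The Cayley transform

$$
\mathcal C(P)=I-2\mathrm i\,(P+\mathrm iI)^{-1}
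$$

maps $\{\operatorname{Im}P\succ0\}$ biholomorphically onto the open unit ball, and it maps $\{\operatorname{Im}P\succeq0\}$ into the closed unit ball. For $Z=(Z_0,\dots,Z_N)$ define

$$
\Phi(Z)_N=\mathcal C(Q_N),\qquad \Phi(Z)_t=\mathcal C\big(\mathcal R_t(\mathcal C^{-1}(Z_{t+1}))\big).
$$

The sequence $Z^\star=(\mathcal C(P_t))_t$ solves $Z=\Phi(Z)$. It will be reached through the solutions of $Z=z\Phi(Z)$, with $z$ moving from $0$ to $1$.

**Lemma 3.** *Under Assumption 2, $\Phi$ is holomorphic on the open unit ball, and $\|\Phi\|\le1$ there. For $|z|<1$, the equation $Z=z\Phi(Z)$ has a unique solution $Z(z)$. It is holomorphic in $z$, and*

$$
\|Z(z)\|\le|z|,\qquad \big\|\big(I-z\Phi'(Z(z))\big)^{-1}\big\|\le\frac1{1-|z|}.\tag{12}
$$

*Proof.* Let $\operatorname{Im}P\succ0$, and suppose that the block $G$ of $M_t(P)$ satisfies $Gv=0$. Then

$$
0=\operatorname{Im}(v^*Gv)=\mathbb E\,(B_tv)^*(\operatorname{Im}P)(B_tv),
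$$

so $B_tv=0$ almost surely. Hence $G_tv=Gv=0$, and $v=0$. Thus $G$ is invertible. Furthermore $\mathcal R_t(P)=S^*M_t(P)S$, which gives

$$
\operatorname{Im}\mathcal R_t(P)=S^*\Pi_t(\operatorname{Im}P)S\succeq0 .
$$

This proves the first statement.

For $\|Y\|<1-|z|$, the equation $Z=z\Phi(Z)+Y$ is a backward recursion that stays in the open unit ball. Its solution is unique, holomorphic in $(z,Y)$, and bounded by $1$. Its derivative with respect to $Y$ at $Y=0$ is the inverse in (12), and Cauchy's estimate gives the bound. ∎

The bound (12) does not depend on the horizon or on the dimensions. It degenerates at $z=1$, where the bounds in Assumption 2 take over.

**Lemma 4.** *Under Assumption 2, the formulas for $\Phi$ define a holomorphic map, bounded by $5$, on the ball $\|Z-Z^\star\|<\kappa^{-20}$. On this ball $\|\mathcal C^{-1}(Z_t)-P_t\|\le4\kappa^2\|Z-Z^\star\|$. Moreover,*

$$
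\|(I-\Phi'(Z^\star))^{-1}\|\le\kappa^4,\qquad \|Z(1-s)-Z^\star\|\le10\kappa^4s\quad\text{for }0<s\le\kappa^{-60}.
$$

*Proof.* See Appendix A.3. ∎

The usual local estimate for Newton's method will be used in the following form.

**Lemma 5.** *Let $\Psi$ be holomorphic and bounded by $m$ on the ball of radius $\varrho$ around a fixed point $X^\star$, with $\|(I-\Psi'(X^\star))^{-1}\|\le\Gamma$. Put $L=16m/\varrho^2$. If $\|X-X^\star\|\le e\le\min\{\varrho/2,\,1/(2\Gamma L)\}$, then the Newton iterate*

$$
X^+=X+(I-\Psi'(X))^{-1}(\Psi(X)-X)
$$

*satisfies $\|X^+-X^\star\|\le\Gamma Le^2$. The inverse in this formula has norm at most $2\Gamma$.*

*Proof.* By Cauchy's estimate, $\|\Psi''\|\le L$ on the ball of radius $\varrho/2$. A Neumann series then bounds the inverse by $2\Gamma$. The vector $(I-\Psi'(X))(X^+-X^\star)$ equals $\Psi(X)-\Psi(X^\star)-\Psi'(X)(X-X^\star)$, whose norm is at most $Le^2/2$. ∎

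### 5.2 Algorithm for the parallel recursion

By Lemmas 3 and 5, Newton's method converges within a distance of order $(1-|z|)^3$ from $Z(z)$. Restricting the changes in $z$ to this scale would take polynomially many rounds. The algorithm instead keeps $Z(z)$ at several points of a small circle and extrapolates. This allows $1-z$ to shrink by a constant factor in every round.

Put

$$
\bar s=\kappa^{-60},\qquad d=\lceil3\log(1/\bar s)\rceil+12,\qquad \omega=\exp(2\pi\mathrm i/d),
$$

$$
s_k=(6/7)^k,\qquad z_{k,j}=1-s_k+s_k\omega^j/8,\qquad 0\le j<d .
$$

Let $K$ be the first index with $s_K\le\bar s$.

**Algorithm 1** Parallel stochastic Riccati recursion

1. For all $j$ in parallel, apply $Z:=z_{0,j}\Phi(Z)$ a total of $2d$ times, starting from $Z=0$. Call the result $Z^{0,j}$.
2. For $k=0,\dots,K-1$:
   - Form the polynomial in $z$ of degree less than $d$ that takes the values $Z^{k,j}$ at the points $z_{k,j}$.
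   - For all $j$ in parallel, evaluate it at $z_{k+1,j}$ and take one Newton step for $Z=z_{k+1,j}\Phi(Z)$. Call the result $Z^{k+1,j}$.
3. Starting from $Z^{K,0}$, take $O(\log\log(\kappa/\varepsilon))$ Newton steps for $Z=\Phi(Z)$.
4. Return the real parts of $\mathcal C^{-1}(Z_t)$, $t=0,\dots,N$.

**Theorem 2.** *Under Assumption 2, Algorithm 1 computes all $P_t$ to accuracy $\varepsilon$ in*

$$
O\big(\log\kappa+\log\log(1/\varepsilon)\big)
$$

*rounds, with $b=O\big(n_x^4\log\kappa\,\log(n_x\kappa/\varepsilon)\big)$, for any number of units.*

*Let $n=n_x+n_u$, and let each $\Pi_t$ be given by its matrix. With exact arithmetic and enough processors, every round has depth $O(\log^2(nN\log\kappa))$. The total number of operations is $O\big(Nn^6(\log^3\kappa+\log\log(1/\varepsilon))\big)$.*

*Proof.* **Accuracy.** It will be shown that

$$
\|Z^{k,j}-Z(z_{k,j})\|\le8^{-d}\qquad\text{for all }k\le K\text{ and all }j,\tag{13}
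$$

even if every iteration in steps 1 and 2 is perturbed by up to $8^{-d}/2$.

For $k=0$ one has $|z_{0,j}|=1/8$. On the ball of radius $1/4$, Cauchy's estimate gives $\|\Phi'\|\le4/3$. The iteration stays in this ball and contracts by $1/6$. Its final error is at most $36^{-d}/8+\frac35\,8^{-d}\le8^{-d}$.

Assume (13) for some $k<K$, and write

$$
Z(1-s_k+s_k\zeta)=\sum_{l\ge0}C_l\zeta^l .
$$

This function is bounded by $1$ for $|\zeta|<1$, so $\|C_l\|\le1$. Interpolation at the points $\zeta=\omega^j/8$ is a discrete Fourier transform. The $l$th coefficient of the interpolant is therefore $\sum_{i\ge0}C_{l+id}8^{-id}$, up to an error of at most $8^{l-d}$ caused by (13).

The new points have $|\zeta|\le\frac17+\frac6{56}=\frac14$. At these points the interpolant has an error of at most

$$
\sum_{l<d}4^{-l}\Big(\tfrac87\,8^{-d}+8^{l-d}\Big)+\sum_{l\ge d}4^{-l}\le4\cdot4^{-d}.
$$

All points satisfy $1-|z_{k+1,j}|\ge\frac78s_{k+1}\ge\frac34\bar s$. By Lemma 3, Lemma 5 applies to $z_{k+1,j}\Phi$ with $m=1$, $\varrho=\frac34\bar s$ and $\Gamma=1/\varrho$. Since $2^d\ge2^{12}/\bar s^3$, its hypothesis holds for $e=4\cdot4^{-d}$. The error after the Newton step is at most

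$$
\frac{256}{\varrho^3}\,16^{-d}\le\frac12\,8^{-d}.
$$

This proves (13).

The point $z_{K,0}$ is real, with $0<1-z_{K,0}\le\bar s$. Lemma 4 and (13) give $\|Z^{K,0}-Z^\star\|\le11\kappa^{-56}$. Apply Lemma 5 to $\Phi$ with $\Gamma=\kappa^4$ and $L=80\kappa^{40}$. The quantity $\Gamma L\|Z-Z^\star\|$ starts below $1/4$, and each step reduces it to at most its square. Step 3 thus reaches $\|Z-Z^\star\|\le\varepsilon/(4\kappa^2)$, also under perturbations of size $(\varepsilon/\kappa)^{C}$ for a large absolute constant $C$. Lemma 4 gives the stated accuracy.

**Rounds.** A Newton step $\Delta$ solves

$$
\Delta=z\Phi'(Z)\Delta+z\Phi(Z)-Z .
$$

Since $\Phi(Z)_t$ depends only on $Z_{t+1}$, this is an affine backward recursion of dimension $n_x(n_x+1)/2$. Each unit composes the affine maps of its batch and sends the result. The coordinator stores the iterates at the batch boundaries, solves for the boundary values of $\Delta$ and returns them. The units then fill in the interior values.

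The $d$ simultaneous Newton steps thus take one round. So does one iteration of step 1, and interpolation needs no communication. Since $d$ and $K$ are $O(\log\kappa)$, the number of rounds is as stated.

**Message size.** By Lemma 5, $(I-z\Phi'(Z))^{-1}$ has norm $\kappa^{O(1)}$ in every Newton step. The linear part of a condensed map is a block of this inverse, and $\|\Delta\|\le1$. All transmitted numbers are therefore bounded by $\kappa^{O(1)}$.

If the condensed maps are rounded with error $\eta$, the computed step $\tilde\Delta$ solves the Newton equation up to a residual of $\eta(1+\|\tilde\Delta\|)$. For small $\eta$ this changes the step by $\kappa^{O(1)}\eta$. Hence $O(\log(n_x\kappa/\varepsilon))$ bits suffice for each of the $O(dn_x^4)$ numbers.

**Depth and work.** The stage matrices can be inverted in depth $O(\log^2n)$ with $O(n^4)$ operations [21]. Forming a stage derivative takes $O(n^6)$ operations. A parallel prefix computation solves one affine recursion in depth $O(\log N\log n)$ with $O(Nn^6)$ operations. Interpolation has constant weights and takes depth $O(\log d)$ and $O(d^2Nn^2)$ operations per round. Summing over the rounds gives the stated bounds. ∎

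**Remark 4.** No stabilizing initial feedback is needed, and the closed loop need not be exponentially stable. If $\kappa$ and $1/\varepsilon$ grow polynomially with $N$, the number of rounds is $O(\log N)$.

### 5.3 Dependence on the condition number

The number of rounds in [1] does not depend on conditioning. With noise, such a dependence cannot be avoided.

**Theorem 3.** *Fix $c\ge1$. For every sufficiently large $\kappa$ there is a family of recursions (2) satisfying Assumption 2, with*

$$
Q_t\succeq I,\qquad n_x=O(\log\log\kappa),\qquad n_u=(\log\kappa)^{O(c)},\qquad N=p\le\log\kappa,
$$

*for which the following holds. Every method with $b\le(\log\kappa)^c$ that computes $P_0$ to accuracy $1/4$ with probability at least $2/3$ on each member needs $\Omega(\log\kappa/\log\log\kappa)$ rounds. The implied constants may depend on $c$.*

*Proof.* Put

$$
m=\lceil(c+5)\log\log\kappa\rceil,\qquad T=\Big\lfloor\frac{\log\kappa}{4m}\Big\rfloor,\qquad \gamma=2^{m+1},\qquad \Lambda=4\gamma^{2T}.
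$$

Let $\Omega=\{0,1\}^m$ and $N=p=T+1$. Then (3) holds for large $\kappa$.

Use states $x_{j\beta}$ and inputs $u_{jy}$, where $1\le j\le m$, $\beta\in\{0,1\}$ and $y\in\Omega$. To a function $\pi:\Omega\to\Omega$ associate the stage with cost

$$
\|x\|^2+\|u\|^2+\Lambda\sum_{j,\beta}\Big(x_{j\beta}-\sum_{y:\,\pi(y)_j=\beta}u_{jy}\Big)^2
$$

and dynamics

$$
x^+_{l\beta}=\sum_j\ \sum_{y:\,y_l=\beta}\pm u_{jy},
$$

where all signs are independent and fair.

If $P$ is diagonal with positive entries $P_{l\beta}$, the expected cost-to-go is $\sum_{j,y}\phi(y)u_{jy}^2$, where $\phi(y)=\sum_lP_{l\,y_l}$. Minimizing over $u$ gives a diagonal matrix with entries

$$
P'_{j\beta}=1+\Big(\frac1\Lambda+\sum_{y:\,\pi(y)_j=\beta}\frac1{1+\phi(y)}\Big)^{-1}.\tag{14}
$$

Say that $P$ *encodes $a$ at level $t$* if $P_{j\beta}\le\gamma^t$ for $\beta=a_j$, and $P_{j\beta}\ge\Lambda\gamma^{-t}$ otherwise. In that case $\phi(a)\le m\gamma^t$, and $\phi(y)\ge\Lambda\gamma^{-t}$ for $y\ne a$.

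If $\beta=\pi(a)_j$, the sum in (14) contains $y=a$, so $P'_{j\beta}\le2+m\gamma^t\le\gamma^{t+1}$. Otherwise it does not, so $P'_{j\beta}\ge\Lambda\gamma^{-t}/(1+2^m)\ge\Lambda\gamma^{-t-1}$. Thus $P'$ encodes $\pi(a)$ at level $t+1$.

Let $Q_N$ encode $a_0$ at level $0$, with entries $1$ and $\Lambda$. Use $\pi_t$ in stage $N-t$. Let stage $0$ have $A_0=I$, $B_0=0$ and $Q_0=I$, so that $P_0=P_1+I$. Since $\Lambda\gamma^{-T}=4\gamma^T$, an approximation of $P_0$ to accuracy $1/4$ determines $a_T$. By Lemma 1, at least $T$ rounds are needed.

Finally, $\|\Pi_t(I)\|\le m$, $\|P_t\|\le\Lambda+2$ and $\|Q_t\|\le2^{m+2}\Lambda$. All three are at most $\kappa$ when $\kappa$ is large, and Assumption 2 follows from Remark 1. ∎

## 6 Conclusions

Input constraints and multiplicative noise affect parallelization in time very differently. With constraints, the worst-case number of rounds has exponent $1/2$ in the number of units. An interior-point method built on a parallel factorization is therefore essentially optimal in this model. With noise, the number of rounds is logarithmic in the condition number, up to a doubly logarithmic factor, although no exact parallel evaluation exists.

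The results have limits. The lower bounds concern communication, so they use batches whose data do not fit in a few messages. Theorem 1 uses time-varying data, a small input weight and a slowly growing state dimension, and it says nothing about fixed $n_x$. Algorithm 1 spends $O(n^6)$ operations per stage and Newton step, against at most $O(n^4)$ per stage for the serial recursion. Its constants were chosen for a short proof, and it has not been tested numerically. Reducing this overhead is a natural topic for future work.

## Appendix

### A.1 Proof of Proposition 1

Two known results are used.

- Every convex body in $\mathbb R^m$ has a self-concordant barrier with parameter $m$ [22].
- Suppose that a body has a barrier with parameter $\vartheta$, contains the unit ball around a known point, and lies in the ball of radius $\Lambda$ around that point. The short-step method then minimizes a linear function of norm at most $\Lambda$ to accuracy $\varepsilon$ in $O(\sqrt\vartheta\log(\vartheta\Lambda/\varepsilon))$ Newton steps [23, Section 2.4].

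Restrict the inputs to $u_t\ge0$ and $\|u_t\|\le R$. All reachable states then have norm at most $\Lambda_0=2NR^3$. For $\|\xi\|,\|\xi'\|\le\Lambda_0$, define

$$
\varphi_i(\xi,\xi')=\min_u\big\{\text{cost of batch }i\text{ started at }\xi\ +\ \Lambda_1\|\xi'-\text{its final state}\|\big\}.
$$

The first batch always starts at $\bar x$, and the last includes the terminal cost. Each $\varphi_i$ is convex.

Given $\xi_0,\dots,\xi_p$, apply the minimizing inputs to the true system. The states change by at most $R$ times the sum of the jumps at the boundaries. The cost therefore changes by at most $(NR)^{O(1)}$ times that sum. For a suitable $\Lambda_1=(NR)^{O(1)}$, the true cost is at most $\sum_i\varphi_i(\xi_{i-1},\xi_i)$, and the minimum of this sum is the optimum of (1).

One has $0\le\varphi_i\le\Lambda_2$ for some $\Lambda_2=(NR)^{O(1)}$. The body

$$
\{(\xi,\xi',\theta):\ \|\xi\|,\|\xi'\|\le\Lambda_0,\ \ \varphi_i(\xi,\xi')\le\theta\le\Lambda_2+2\}
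$$

contains the unit ball around $(0,0,\Lambda_2+1)$. Minimize $\sum_i\theta_i$ with the sum of the barriers of these bodies, for which $\vartheta=p(2n_x+1)$. In each Newton step, every unit sends one gradient and one Hessian, and the coordinator solves a block tridiagonal system. At the end, the first unit recovers $u_0$ from $\xi_1$.

The short-step analysis tolerates errors of small constant size in the local norm. It is therefore enough to send Hessians with relative error $\vartheta^{-O(1)}$, and gradients with the same error in the dual local norm. Consecutive Hessians agree within a constant factor, and gradients have dual local norm at most $\sqrt{2n_x+1}$. In coordinates where the previously sent Hessian is the identity, $O(\ell)$ bits per entry thus suffice. They also suffice in the first round, where the eigenvalues lie between $(Nn_xR)^{-O(1)}$ and $1$. ∎

### A.2 Proof of Lemma 1

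Fix the shared random bits. Let $V_t$ consist of $a_1,\dots,a_t$ and all replies in the first $t$ rounds. Each value of $V_t$ is described by conditions that involve one function at a time. Hence $\pi_1,\dots,\pi_T$ remain independent given $V_t$.

Let $\delta_t$ be the expected total variation distance between the law of $a_{t+1}$ given $V_t$ and the uniform law. Then $\delta_0=0$.

For $1\le t<T$, let $U$ consist of $V_{t-1}$ and the round-$t$ replies of the units that depend on $\pi_{t+1}$. Given $V_{t-1}$, these replies are a function of $\pi_{t+1}$, while the rest of $V_t$ is determined by the other functions. Consequently, $\pi_{t+1}$ has the same law given $V_t$ as given $U$. Also, $a_t$ is independent of $U$ given $V_{t-1}$.

Let $\Delta_U(y)\in[0,1]$ be the distance from uniform of the law of $\pi_{t+1}(y)$ given $U$. Then

$$
\delta_t=\mathbb E\,\Delta_U(a_t)\le\delta_{t-1}+\frac1{|\Omega|}\sum_y\mathbb E\,\Delta_U(y).
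$$

The values $\pi_{t+1}(y)$ are independent, so their mutual informations with $U$ satisfy

$$
\sum_yI(\pi_{t+1}(y);U)\le H(U)\le T(pb+\log|\Omega|).
$$

The inequalities of Pinsker and Jensen, together with (3), give $\delta_t\le\delta_{t-1}+1/(7T)$. After $T-1$ rounds the output is a function of $V_{T-1}$. It is correct with probability at most $1/2+1/7<2/3$. ∎

### A.3 Proof of Lemma 4

One has $\mathcal C^{-1}(Z_t)=2\mathrm i(I-Z_t)^{-1}-\mathrm iI$ and $\|(I-Z_t^\star)^{-1}\|=\|P_t+\mathrm iI\|/2\le\kappa$. On the stated ball $\|(I-Z_t)^{-1}\|\le2\kappa$, and the resolvent identity gives

$$
\|\mathcal C^{-1}(Z_t)-P_t\|\le4\kappa^2\|Z-Z^\star\|.
$$

Let $P=\mathcal C^{-1}(Z_{t+1})$. By the Cauchy–Schwarz inequality, $\|\Pi_t(X)\|\le\kappa\|X\|$ for all $X$. Hence $\|M_t(P)-M_t(P_{t+1})\|\le4\kappa^{-17}$. It follows that $\|G^{-1}\|\le2\kappa$, $\|M_t(P)\|\le2\kappa^2$ and $\|S\|,\|S_t\|\le5\kappa^3$. The identity

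$$
\mathcal R_t(P)-P_t=S^T\,\Pi_t(P-P_{t+1})\,S_t\tag{15}
$$

then gives $\|\mathcal R_t(P)-P_t\|\le100\kappa^{-11}\le1/2$. Since $P_t$ is real symmetric, $\|(\mathcal R_t(P)+\mathrm iI)^{-1}\|\le2$. Thus $\Phi$ is holomorphic and bounded by $5$ on the ball.

By (15), the linearization of (2) is the nilpotent map

$$
\mathcal L(X)_N=0,\qquad \mathcal L(X)_t=S_t^T\Pi_t(X_{t+1})S_t .
$$

The operator $(I-\mathcal L)^{-1}=\sum_k\mathcal L^k$ is a sum of expected congruences, and it sends $(I,\dots,I)$ to $(W_t)_t$. Its norm is at most $\kappa$, again by the Cauchy–Schwarz inequality.

The map $\Phi'(Z^\star)$ is conjugate to $\mathcal L$ through the derivatives $\mathcal C'(P_t)$. These have norm at most $2$, and their inverses have norm at most $\kappa^2$. Hence $J=(I-\Phi'(Z^\star))^{-1}$ satisfies $\|J\|\le2\kappa^3\le\kappa^4$.

Let $0<s\le\kappa^{-60}$ and $e=10\kappa^4s$. On the ball $\|Z-Z^\star\|\le e$, Cauchy's estimate gives $\|\Phi''\|\le80\kappa^{40}$. The map

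$$
Z\mapsto Z+J\big((1-s)\Phi(Z)-Z\big)
$$

sends this ball to points whose distance from $Z^\star$ is at most $\kappa^4(5s+40\kappa^{40}e^2)\le e$. By Brouwer's theorem it has a fixed point in the ball. This point solves the backward recursion $Z=(1-s)\Phi(Z)$, and so it equals $Z(1-s)$. ∎

## References

[1] I. Nielsen and D. Axehill. A parallel Riccati factorization algorithm with applications to model predictive control. arXiv:1407.6898, 2014.

[2] S. J. Wright. Partitioned dynamic programming for optimal control. *SIAM J. Optim.* 1, 1991.

[3] S. Särkkä and Á. F. García-Fernández. Temporal parallelization of dynamic programming and linear quadratic control. *IEEE Trans. Automat. Control* 68, 2023.

[4] L. Zhang, G. Bravo-Palacios, B. Plancher and S. Grammatico. Parallel dynamic programming for conic linear quadratic control. arXiv:2606.24632, 2026.

[5] S. Dong, Y. T. Lee and G. Ye. A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path. arXiv:2011.05365, 2020.

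[6] M. J. Todd and Y. Ye. A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. *Ann. Oper. Res.* 62, 1996.

[7] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity* 10, 1994.

[8] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li and A. Sidford. Complexity of highly parallel non-smooth convex optimization. arXiv:1906.10655, 2019.

[9] S. S. Vempala, R. Wang and D. P. Woodruff. The communication complexity of optimization. arXiv:1906.05832, 2019.

[10] S. Assadi, N. Karpov and Q. Zhang. Distributed and streaming linear programming in low dimensions. arXiv:1903.05617, 2019.

[11] H. T. Kung. New algorithms and lower bounds for the parallel evaluation of certain rational expressions and recurrences. *J. ACM* 23, 1976.

[12] Z.-C. Guo and X. Liang. Stochastic algebraic Riccati equations are almost as easy as deterministic ones theoretically. arXiv:2207.11220, 2022.

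[13] J. Sousa-Pinto. Rake-compress Riccati recursions for parallel scenario-tree model predictive control. arXiv:2608.01332, 2026.

[14] A. Bellen and M. Zennaro. Parallel algorithms for initial-value problems for difference and differential equations. *J. Comput. Appl. Math.* 25, 1989.

[15] X. Gonzalez, L. Kozachkov, D. M. Zoltowski, K. L. Clarkson and S. Linderman. Predictability enables parallelization of nonlinear state space models. arXiv:2508.16817, 2025.

[16] N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.* 22, 1993.

[17] Y. T. Kalai, R. Raz and O. Regev. On the space complexity of linear programming with preprocessing. *Proc. ITCS*, 2016.

[18] P. Bougerol. Kalman filtering with random coefficients and contractions. *SIAM J. Control Optim.* 31, 1993.

[19] J. W. Helton, R. Rashidi Far and R. Speicher. Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints. *Int. Math. Res. Not.*, 2007.

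[20] L. Zhang, H.-Y. Fan, E. K.-W. Chu and Y. Wei. Homotopy for rational Riccati equations arising in stochastic optimal control. *SIAM J. Sci. Comput.* 37, 2015.

[21] L. Csanky. Fast parallel matrix inversion algorithms. *SIAM J. Comput.* 5, 1976.

[22] Y. T. Lee and M.-C. Yue. Universal barrier is $n$-self-concordant. *Math. Oper. Res.* 46, 2021.

[23] J. Renegar. *A Mathematical View of Interior-Point Methods in Convex Optimization*. SIAM, 2001.
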